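\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\tto}{\rightrightarrows}

\title{Strong Metric Subregularity Along a Single Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cibulka, Dontchev and Kruger proved that a mapping $f+F$ is strongly metrically subregular when $f$ is well approximated by a set of linear operators with small measure of non-compactness and all the corresponding partial linearizations are strongly subregular. Their proof makes two successive perturbations and passes through an estimate that is uniform over the set of operators. We obtain the theorem, with the same bound on the modulus, from the pigeonhole principle and the triangle inequality, using the subregularity of just one linearization. The argument also identifies the optimal constant. The same approach shortens the proofs of their Fr\'echet coderivative condition and of their theorem on the semismooth Newton method. The basic case of a single calm perturbation already has a one-line proof, which we recall and do not improve.
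\end{abstract}

\section{Introduction}

If a linear operator satisfies $\|Ax\|\ge s\|x\|$ for all $x$, then adding an operator of norm $c$ lowers the constant $s$ by at most $c$. Strong metric subregularity is the counterpart of such a lower bound for nonlinear and set-valued mappings. The best constant in the bound is then a lower limit, so it is attained along a sequence. The point of this paper is that the stability theory becomes simpler when that sequence is chosen first.

We begin with notation. Metrics are denoted by $\rho$, the closed ball with center $x$ and radius $r$ by $\B_r(x)$, and the distance from $y$ to a set $C$ by $d(y,C)$. We put $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$. A sum $f(x)+F(x)$ is empty when $x\notin\dom f$. For normed spaces $X$ and $Y$, the space $\mathcal L(X,Y)$ of bounded linear operators carries the operator norm. The \emph{measure of non-compactness} $\chi(\A)$ of $\A\subset\mathcal L(X,Y)$ is the infimum of those $\gamma>0$ for which finitely many balls of radius $\gamma$, with centers in $\A$, cover $\A$.

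Let $\Phi:X\tto Y$ be a mapping between metric spaces with $\by\in\Phi(\bx)$. It is \emph{strongly (metrically) subregular} at $\bx$ for $\by$, with constant $\kappa\ge0$ and neighborhood $U$ of $\bx$, if
\begin{equation}\label{def}
\rho(x,\bx)\le\kappa\,d(\by,\Phi(x))\quad\text{for all }x\in U.
\end{equation}
The modulus $\subreg(\Phi;\bx|\by)$ is the infimum of the constants $\kappa$ that work for some $U$. With $(\bx,\by)$ fixed, write
\[
\sigma(\Phi):=\liminf_{x\to\bx,\ x\ne\bx}\frac{d(\by,\Phi(x))}{\rho(x,\bx)}\in[0,+\infty].
\]
This is Uderzo's \emph{steepest displacement rate} \cite{U}. For $\kappa>0$, the validity of \eqref{def} on some neighborhood implies $\sigma(\Phi)\ge1/\kappa$ and follows from $\sigma(\Phi)>1/\kappa$. Hence, as observed in \cite[Proposition 1]{U},
\begin{equation}\label{rec}
\subreg(\Phi;\bx|\by)=1/\sigma(\Phi),
\end{equation}
and strong subregularity means that $\sigma(\Phi)>0$.

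The stability of this property under perturbations goes back to Dontchev \cite{D}; see also \cite[Section 3I]{DR}. It is the central result of the paper \cite{CDK} by Cibulka, Dontchev and Kruger, where it takes two forms. The basic form \cite[Theorem 2.1]{CDK} concerns one calm perturbation and is presented there as a known result. The proofs of Uderzo \cite[Theorem 3]{U} and, for a related statement, of Drusvyatskiy and Ioffe \cite[Lemma 4.2]{DI} already reduce it to one triangle inequality. We have no simpler proof of that case.

Our subject is the general form \cite[Theorem 3.1]{CDK}, in which a nonsmooth function is approximated by a set $\A$ of operators, in the manner of Ioffe's prederivatives \cite{I}. The choice $\A=\{0\}$ gives back the modulus estimate of the basic form in Banach spaces. The only earlier proofs we know are those in \cite{CDK}. The first takes a finite net in $\A$ and applies the basic form, with control of the neighborhood, around each member of the net. It then intersects the neighborhoods to obtain an estimate uniform over $\A$, and perturbs a second time to reach $f+F$. The other proof \cite[Theorem 3.7 and Remark 3.8]{CDK} relies on the same uniform estimate. Our proof keeps the net, which is part of the hypothesis. It needs no earlier perturbation theorem, no uniform estimate and no second perturbation.

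Section 2 recalls the basic form. Section 3 proves the general form, derives its variants and determines the optimal constant. Sections 4 and 5, which are independent of Section 3, treat the coderivative condition and the semismooth Newton method. Passing to a subsequence of a worst-case sequence is a standard device, used for instance for Rockafellar's graphical derivative criterion \cite{R}, \cite[Theorem 5.1]{CDK}. Our contribution is to use it in place of the intermediate estimates in these three theorems.

\section{Calm perturbations}

Let $Y$ be a linear metric space whose metric is shift invariant. For $p,q\in Y$ and $C\subset Y$ we have
\begin{equation}\label{tri}
d(\by,p+C)\le d(\by,q+C)+\rho(p,q).
\end{equation}
To see this, take the infimum over $w\in C$ in $\rho(\by,p+w)\le\rho(\by,q+w)+\rho(p,q)$. The next statement is \cite[Theorem 2.1]{CDK}, and its proof is that of \cite{DI,U}.

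\begin{theorem}\label{calm}
Let $X$ be a metric space, let $Y$ be as above, and let $a,\kappa,\mu>0$ with $\kappa\mu<1$. Assume that $G:X\tto Y$ is strongly subregular at $\bx$ for $\by$ with constant $\kappa$ and neighborhood $\B_a(\bx)$. Let $g:X\to Y$ satisfy $\bx\in\dom g$ and $\rho(g(x),g(\bx))\le\mu\rho(x,\bx)$ on $\B_a(\bx)\cap\dom g$. Then $g+G$ is strongly subregular at $\bx$ for $\by+g(\bx)$, with constant $\kappa/(1-\kappa\mu)$ and the same neighborhood.
\end{theorem}

\begin{proof}
For $x\in\B_a(\bx)\cap\dom g$, inequality \eqref{tri} with $p=0$ and $q=g(x)-g(\bx)$ gives
\[
d\big(\by+g(\bx),g(x)+G(x)\big)\ge d(\by,G(x))-\rho(g(x),g(\bx))\ge(\kappa^{-1}-\mu)\rho(x,\bx).
\]
Outside $\dom g$ the left side is infinite.
\end{proof}

\section{Approximation by a set of operators}

Until Theorem \ref{exact}, $X$ and $Y$ are normed spaces, $f:X\to Y$, $F:X\tto Y$ and $\by\in f(\bx)+F(\bx)$. To $A\in\mathcal L(X,Y)$ we associate the partial linearization
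\begin{equation}\label{HA}
H_A(x):=f(\bx)+A(x-\bx)+F(x).
\end{equation}
Here is the main theorem, \cite[Theorem 3.1]{CDK}. It is stated there for Banach spaces, but completeness plays no role.

\begin{theorem}\label{main}
Let $\A\subset\mathcal L(X,Y)$ and $c>0$ have the following properties:
\begin{itemize}
\item[\rm(i)] to each $x$ in some ball $\B_r(\bx)$, $r>0$, there corresponds $A\in\A$ with
\[
\|f(x)-f(\bx)-A(x-\bx)\|\le c\|x-\bx\|;
\]
\item[\rm(ii)] the numbers $m:=\sup_{A\in\A}\subreg(H_A;\bx|\by)$ and $\chi(\A)$ are finite, and $(c+\chi(\A))m<1$.
\end{itemize}
Then $f+F$ is strongly subregular at $\bx$ for $\by$, with
\begin{equation}\label{bound}
\subreg(f+F;\bx|\by)\le\frac{m}{1-(c+\chi(\A))m}.
\end{equation}
\end{theorem}

\begin{proof}
Put $s:=\sigma(f+F)$. If $s=+\infty$, the modulus is zero. Otherwise choose $x_k\in\B_r(\bx)$ with
\begin{equation}\label{seq}
0<t_k:=\|x_k-\bx\|\to0\quad\text{and}\quad d\big(\by,f(x_k)+F(x_k)\big)/t_k\to s,
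\end{equation}
and let $A_k$ correspond to $x_k$ as in (i). Fix $\gamma>\chi(\A)$. Finitely many balls of radius $\gamma$ centered in $\A$ cover $\A$, so one of them, with center $A$ say, contains $A_k$ for infinitely many $k$. For these $k$ we have $\|f(x_k)-f(\bx)-A(x_k-\bx)\|\le(c+\gamma)t_k$, and so by \eqref{tri}
\begin{equation}\label{key}
d\big(\by,H_A(x_k)\big)\le d\big(\by,f(x_k)+F(x_k)\big)+(c+\gamma)t_k.
\end{equation}
Dividing by $t_k$ and passing to the lower limit gives $1/m\le\sigma(H_A)\le s+c+\gamma$. Letting $\gamma\downarrow\chi(\A)$, we get $s\ge1/m-c-\chi(\A)>0$, which by \eqref{rec} is \eqref{bound}.
\end{proof}

The version in which the set of operators varies with the point, \cite[Theorem 3.5]{CDK}, needs no further covering argument. It is enough to include the variation in the constant $c$.

\begin{corollary}
Let $\mathcal H:X\tto\mathcal L(X,Y)$ have a selection $h$ such that, for some $c>0$,
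\[
\|f(x)-f(\bx)-h(x)(x-\bx)\|\le c\|x-\bx\|\quad\text{for all $x$ near $\bx$}.
\]
Assume that for each $\varepsilon>0$ one has $\mathcal H(x)\subset\mathcal H(\bx)+\B_\varepsilon(0)$ for all $x$ near $\bx$. If $\A:=\mathcal H(\bx)$ satisfies {\rm(ii)}, then the conclusion of Theorem \ref{main} holds.
\end{corollary}

\begin{proof}
Near $\bx$, the operator $h(x)$ is within $\varepsilon$ of an element of $\A$, so (i) holds with $c+\varepsilon$ in place of $c$. For small $\varepsilon$, so does (ii). Apply the theorem and let $\varepsilon\downarrow0$.
\end{proof}

For compact $\A$, the proof singles out one operator that bounds the modulus. There is then no need to check that $m$ is finite.

\begin{corollary}
If $\A$ is compact and {\rm(i)} holds for every $c>0$, then some $A\in\A$ satisfies $\subreg(f+F;\bx|\by)\le\subreg(H_A;\bx|\by)$.
\end{corollary}

\begin{proof}
We may assume that $s:=\sigma(f+F)$ is finite. Along a subsequence of \eqref{seq} we can choose $A_k$ as in (i) with $c=c_k\to0$, and arrange that $A_k\to A\in\A$. Then \eqref{key} holds with $c_k+\|A_k-A\|$ in place of $c+\gamma$. Hence $\sigma(H_A)\le s$.
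\end{proof}

Clarke's generalized Jacobian $\A=\partial_Cf(\bx)$ of a locally Lipschitz function between Euclidean spaces meets both assumptions \cite[Proposition 6F.3]{DR}. Thus \cite[Corollary 3.2]{CDK} is a special case.

The proof of Theorem \ref{main} uses the approximation only along one sequence. We show next that this is exactly what is needed, even for nonlinear approximations in metric spaces.

\begin{theorem}\label{exact}
Let $X$ and $Y$ be as in Theorem \ref{calm}, let $\bx$ be a non-isolated point of $X$, and let $\by\in Y$. Consider a function $f$ and a nonempty family $\mathcal M$ of functions, all defined on $X$ with values in $Y$ and all agreeing at $\bx$. Put
\[
\delta:=\sup_{\{x_k\}}\ \inf_{h\in\mathcal M}\ \liminf_{k\to\infty}\frac{\rho(f(x_k),h(x_k))}{\rho(x_k,\bx)},
\]
where the supremum is over the sequences in $X\setminus\{\bx\}$ converging to $\bx$. Then $\delta$ is the least $\lambda\in[0,+\infty]$ such that
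\begin{equation}\label{loss}
\inf_{h\in\mathcal M}\sigma(h+F)\le\sigma(f+F)+\lambda
\end{equation}
for every $F:X\tto Y$ with $\by\in f(\bx)+F(\bx)$.
\end{theorem}

\begin{proof}
Given $F$, take a sequence $\{x_k\}$ along which the lower limit $\sigma(f+F)$ is attained. By \eqref{tri}, each $h\in\mathcal M$ satisfies
\[
\sigma(h+F)\le\sigma(f+F)+\liminf_{k\to\infty}\frac{\rho(f(x_k),h(x_k))}{\rho(x_k,\bx)}.
\]
Taking the infimum over $h$ proves \eqref{loss} for $\lambda=\delta$.

Conversely, given a sequence $x_k\to\bx$ with $x_k\ne\bx$, set $F(x):=\{\by-f(x)\}$ for $x\in\{\bx,x_1,x_2,\dots\}$ and $F(x):=\emptyset$ elsewhere. Then
\[
\sigma(f+F)=0\quad\text{and}\quad\sigma(h+F)=\liminf_{k\to\infty}\frac{\rho(f(x_k),h(x_k))}{\rho(x_k,\bx)}.
\]
Since the sequence is arbitrary, \eqref{loss} forces $\lambda\ge\delta$.
\end{proof}

For the family of affine functions $f(\bx)+A(\cdot-\bx)$, $A\in\A$, the pigeonhole step in the proof of Theorem \ref{main} says that $\delta\le c+\chi(\A)$. The coefficient of $\chi(\A)$ cannot be lowered.

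\begin{example}
Take $X=\R$, $Y=\ell_2$ with its standard basis $\{e_j\}_{j\ge1}$, and $(\bx,\by)=(0,0)$. Let $\A$ consist of the operators $t\mapsto te_j$. They are at mutual distance $\sqrt2$, so $\chi(\A)=\sqrt2$. Put $f(1/k)=e_k/k$ for $k=1,2,\dots$ and $f(t)=te_1$ for all other $t$. Then (i) holds for every $c>0$. Let $F(t)=\{-f(t)\}$ for $t\in\{0,1,1/2,\dots\}$ and $F(t)=\emptyset$ elsewhere. Every $H_A$ has rate $\sqrt2$, so $m=1/\sqrt2$, while $f+F$ is not strongly subregular at $0$ for $0$. Hence Theorem \ref{main} becomes false if $\chi(\A)$ is replaced by $\theta\chi(\A)$ with $0\le\theta<1$.
\end{example}

\section{A coderivative condition}

Let $F:X\tto Y$ act between normed spaces, with $\by\in F(\bx)$. The Fr\'echet coderivative is defined by declaring that $x^*\in\widehat D^*F(\bx|\by)(y^*)$ when
\begin{equation}\label{cod}
\langle x^*,x-\bx\rangle-\langle y^*,y-\by\rangle\le o\big(\|x-\bx\|+\|y-\by\|\big)
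\end{equation}
as $(x,y)\to(\bx,\by)$ in $\gph F$. The inner norm of its inverse is
\[
\nu:=\|\widehat D^*F(\bx|\by)^{-1}\|^-=\sup_{\|x^*\|\le1}\inf\{\|y^*\|\mid\text{\eqref{cod} holds}\}.
\]
The next result is \cite[Theorem 5.2]{CDK}. The proof there first derives an estimate for $d(\by,F(\cdot))$ against every functional in a dual ball. Once the sequence is fixed, one functional suffices. For the equality we follow the convexity argument of \cite{CDK}, written as a separation.

\begin{theorem}
If $\dim X<\infty$, then $\subreg(F;\bx|\by)\le\nu$. Equality holds if, moreover, $\gph F\cap W$ is convex for some neighborhood $W$ of $(\bx,\by)$.
\end{theorem}

\begin{proof}
Translate $(\bx,\by)$ to the origin. For the inequality we may assume that $s:=\sigma(F)$ is finite. Choose $(x_k,y_k)\in\gph F$ with $0<t_k:=\|x_k\|\to0$ and $\|y_k\|/t_k\to s$. Passing to a subsequence, let $x_k/t_k\to u$, and pick $x^*$ with $\|x^*\|=\langle x^*,u\rangle=1$. If $y^*$ satisfies \eqref{cod} with this $x^*$, then inserting $(x_k,y_k)$ and dividing by $t_k$ gives $1\le s\|y^*\|$ in the limit. Thus $\nu\ge1/s=\subreg(F;0|0)$.

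In the convex case, let $\kappa>\subreg(F;0|0)$ and $\|x^*\|\le1$. The intersection $\Omega$ of $\gph F$ with a small ball around the origin is convex, and $\langle x^*,x\rangle\le\|x\|\le\kappa\|y\|$ on $\Omega$. So the convex set $C:=\{(y,\langle x^*,x\rangle)\mid(x,y)\in\Omega\}$, which contains the origin, misses the open convex cone $E:=\{(y,t)\mid t>\kappa\|y\|\}$. By the separation theorem, some continuous functional $(y,t)\mapsto\alpha t-\langle y^*,y\rangle$ is positive on $E$ and nonpositive on $C$. Since $(0,1)\in E$, we may scale it so that $\alpha=1$. Positivity on $E$ then gives $\|y^*\|\le\kappa$, and nonpositivity on $C$ gives \eqref{cod}. Hence $\nu\le\kappa$, and the equality follows.
\end{proof}

\section{The semismooth Newton method}

The uniform estimate avoided in Section 3 reappears in the proof of \cite[Theorem 6.4]{CDK}, a convergence result of the type studied in \cite{B,IKS}. It can be avoided there as well.

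Let $f:\R^n\to\R^d$ be Lipschitz continuous near $\bx$, let $F:\R^n\tto\R^d$, and suppose that $0\in f(\bx)+F(\bx)$. A \emph{Newton step} leads from $u$ to any $v$ such that
\begin{equation}\label{step}
0\in f(u)+A(v-u)+F(v)\quad\text{for some }A\in\partial_Cf(u).
\end{equation}
We use one standard fact \cite[Proposition 2.6.2]{C}: if $u_k\to\bx$ and $A_k\in\partial_Cf(u_k)$, then a subsequence of $\{A_k\}$ converges to an element of $\partial_Cf(\bx)$. Of the semismoothness of $f$ at $\bx$ we need only that all such sequences satisfy
\begin{equation}\label{semi}
f(u_k)-f(\bx)-A_k(u_k-\bx)=o(\|u_k-\bx\|).
\end{equation}

\begin{theorem}
Let $f$ be semismooth at $\bx$, and let the mappings \eqref{HA} with $A\in\partial_Cf(\bx)$ all be strongly subregular at $\bx$ for $0$. Then $\bx$ has a neighborhood $O$ such that every sequence of Newton iterates that eventually stays in $O$ converges superlinearly to $\bx$.
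\end{theorem}

\begin{proof}
We claim that for each $\varepsilon>0$, every step \eqref{step} with $u$ and $v$ close enough to $\bx$ satisfies $\|v-\bx\|\le\varepsilon\|u-\bx\|$. The case $\varepsilon=1/2$ then provides $O$ and the convergence, and arbitrary $\varepsilon$ gives the rate.

If the claim fails for some $\varepsilon$, there are steps $(u_k,v_k,A_k)$ with $u_k,v_k\to\bx$ and $t_k:=\|v_k-\bx\|>\varepsilon\|u_k-\bx\|$. We may assume that $A_k\to A\in\partial_Cf(\bx)$. By \eqref{step},
\[
(A-A_k)(v_k-\bx)-\big[f(u_k)-f(\bx)-A_k(u_k-\bx)\big]\in H_A(v_k).
\]
By \eqref{semi}, the left side is $o(t_k)$. Therefore $\sigma(H_A)=0$, contrary to the assumption.
\end{proof}

\end{document}
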